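\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bP}{\bm{P}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
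\newcommand{\cV}{\mathcal{V}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\gen}{\Sigma^{\circ}}

\title{Assembling arbitrary patterns in heterogeneous systems of agents with radial interaction kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order systems of agents that interact through pairwise distances are a standard model of self-organization, and their interaction kernels can be learned from trajectories. We study the existence side of this inverse problem: which collective outcomes can such kernels produce? For every configuration of at least seven distinct points in $\R^d$, we construct one smooth, time-independent, radial pair potential whose gradient flow, started from almost any initial condition that is sufficiently dilated, converges to an exact copy of that configuration. The basin of attraction thus has density one. This answers a question of Cohn and Kumar for clusters in Euclidean space. More generally, finitely many patterns can coexist, with the outcome an arbitrary function of the initial shape. In dimension at least two this holds for any number of agent types, and the shapes at finitely many later times can be prescribed approximately, subject only to symmetry. It follows that no sample size suffices to predict the emergent pattern uniformly over the class of kernels used in the learning theory. The proof uses the size of the shrinking swarm as a clock.
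\end{abstract}

\section{Introduction}

Models of molecules, animal groups and opinions often rest on the premise that a function of one distance can explain an organized pattern. Two inverse problems arise from this premise.

In the first, trajectories are observed and the interaction law is estimated. A nonparametric theory was begun by \citet{BFHM} and \citet{LZTM}. \citet{LMT} extended it to several types of agents and obtained one-dimensional regression rates under a coercivity condition; see also \citet{LL} and \citet{WSL}. In experiments, the learned kernels often reproduce the pattern that emerges long after the training interval \citep{LMT,ZMM}. They can sometimes be learned from that pattern alone \citep{HMZ}.

In the second problem, the pattern is prescribed and one looks for a law that produces it. \citet{RST} asked which structures can be assembled by isotropic pair interactions. Potentials have been designed for many particular targets, by simulation, spectral methods or linear stability analysis \citep{Tor,ELJ,vBU}. \citet{CK} characterized the finite configurations that can be unique ground states. They also asked: ``How large can the basin of attraction be made?'' They knew no rigorous bound for its size and saw ``little hope of providing rigorous proofs''.

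We consider the model of \citet{LMT}. There are $N$ agents in $\R^d$, divided into $K$ types. Agent $i$ has type $\kk_i$, there are $N_\kk$ agents of type $\kk$, and
\begin{equation}\label{e:system}
\dot\bx_i=\sum_{j=1}^N\frac1{N_{\kk_j}}\,\phi_{\kk_i\kk_j}(\|\bx_j-\bx_i\|)\,(\bx_j-\bx_i),\qquad i=1,\dots,N.
\end{equation}
We write $\bX=(\bx_i)\in\R^{dN}$ and $\bphi=(\phi_{\kk\kk'})$. The kernel is \emph{reciprocal} if $\phi_{\kk\kk'}=\phi_{\kk'\kk}$. For $K=1$, system \eqref{e:system} is gradient descent for identical particles with an isotropic pair potential. Our question is the following.
\begin{itemize}
\item[(Q)] Which patterns can emerge from \eqref{e:system}, from how many initial conditions, and how can the outcome depend on the initial condition?
\end{itemize}

\subsection{Contribution and main results}

Assume $N\ge7$. Our main result, Theorem \ref{t:main}, contains the following statement for identical particles in any dimension.
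\begin{quote}\itshape
For every configuration $\bP$ of $N$ distinct points there is a smooth, bounded, Lipschitz kernel $\phi$ with this property. For almost every $\bX\in\R^{dN}$ and all sufficiently large $\lambda$, the solution started at $\lambda\bX$ converges to a congruent copy of $\bP$.
\end{quote}
By dominated convergence, the fraction of the ball of radius $\lambda$ occupied by the basin tends to one. No symmetry or genericity is required of $\bP$.

The theorem also reaches targets that energy cannot single out. The collinear sets $\{0,1,3\}+\{0,10,30\}$ and $\{0,1,3\}-\{0,10,30\}$ are not congruent, but they have the same distances, and hence the same energy for every pair potential. Either one can be given a basin of density one.

The full results go further in three ways.
\begin{itemize}
\item[(i)] Finitely many patterns can coexist, and the pattern selected can be any measurable function of the initial shape that respects relabelling within types (Theorem \ref{t:main}).
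\item[(ii)] The shapes at finitely many equispaced times can approximate arbitrary equivariant functions of the initial shape, with a kernel uniformly close to a constant (Theorem \ref{t:frames}).
\item[(iii)] On the admissible class of \citet{LMT}, no sample size guarantees a prediction of the emergent pattern that beats guessing by a fixed margin. This is so even if the final patterns of the training trajectories are revealed (Corollary \ref{c:predict}).
\end{itemize}

The closest results to (ii) come from control theory. Ensembles of points and diffeomorphisms can be steered by time-dependent controls \citep{AC,AS}. \citet{AL} steer finitely many particle configurations by switching between generic equivariant fields, and ask about pairwise interactions. \citet{BHPT} show that alternating pair interactions creates effective three-body interactions. In \eqref{e:system} nothing can be switched, and autonomy is a real obstruction to approximation \citep{LLZ}.

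We avoid this obstruction by giving up one degree of freedom, the size. With a constant kernel the swarm shrinks at constant shape. A small ripple in the kernel is then met by all pairs of agents, with delays equal to the logarithms of the ratios of their distances. The first-order effect on the shape cancels. The second-order effect is a three-body vector field determined by the autocorrelation of the ripple. We show that these fields generate all symmetric vector fields on generic shapes.

Several ingredients are borrowed. Oscillatory inputs are a classical source of Lie brackets \citep{KJ}, and Lemma \ref{l:closure} is a version of Lie saturation \citep{Jur}. An extra coordinate is a familiar way to enrich autonomous flows \citep{DDT}. Compressing cells and then moving them follows \citet{RZ}. Wells at the target distances are standard \citep{CK}. Lemma \ref{l:recon} is in the spirit of \citet{BK}.

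\subsection{Discussion and future work}

These are existence theorems. The kernels have structure on many scales, and we give no bound on the dilation required. The potentials in Theorem \ref{t:main} grow quadratically at infinity. The target is a local minimizer of the energy, and we do not claim that it is a ground state.

Three cases are left open. The first is a target whose size is comparable to that of the initial cloud. The second is the sphere, which is the main setting of \citet{CK} and has no dilations. The third is $N\le6$; the essential use of $N\ge7$ is in Lemma \ref{l:cross}.

\subsection{Notation}

An \emph{edge} is a pair $e=\{i,j\}$ of distinct agents. Its \emph{type} is the unordered pair $\{\kk_i,\kk_j\}$. A family indexed by edge types $\kappa$ is also indexed by edges, as in $\phi_e$. A \emph{hinge} is an ordered pair $h=(e,f)$ with $e=\{i,j\}$, $f=\{i,k\}$ and $j\ne k$. Its type is the ordered pair of the types of $e$ and $f$. ``Invariant'' always refers to the group $\Gamma$ in Table \ref{tab}.

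\begin{table}[ht]\centering\small
\begin{tabular}{c|l}\hline
Notation & Definition\\\hline\hline
$m_i$ & $1/(KN_{\kk_i})$, so that $\sum_im_i=1$\\
$r_e,\ u_e$ & length of the edge $e$, and $\log r_e$\\
$\ba,\ \bb,\ \vartheta_h$ & $\bx_j-\bx_i$, $\bx_k-\bx_i$, and the angle between them\\
$\psi_h$ & the \emph{value} $u_e-u_f$ of the hinge $h=(e,f)$\\
$\Gamma$ & group of permutations of the agents that preserve types\\
copy of $\bP$ & image of $\bP$ under an isometry of $\R^d$ and an element of $\Gamma$\\
$\cB(\bP)$ & initial conditions whose solution converges to a copy of $\bP$\\\hline
\end{tabular}
\caption{Notation for configurations.}\label{tab}
\end{table}

\subsection{Relevant background on reciprocal systems}

All our kernels are reciprocal, so $\sum_im_i\bx_i$ is conserved. We take this center to be $0$ unless stated otherwise. The \emph{size} $|\bX|$ is given by
\[
|\bX|^2=\sum_im_i\|\bx_i\|^2=\sum_{e=\{i,j\}}m_im_jr_e^2 .
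\]
For $e=\{i,j\}$, let $v_e$ be the linear vector field with $i$-th component $m_j(\bx_j-\bx_i)$, $j$-th component $m_i(\bx_i-\bx_j)$, and other components zero. After changing the unit of time by the factor $K$, system \eqref{e:system} reads
\begin{equation}\label{e:edge}
\dot\bX=\sum_e\phi_e(r_e)\,v_e(\bX),\qquad\text{where}\quad\sum_ev_e(\bX)=-\bX .
\end{equation}
This is the gradient flow, for the norm $|\cdot|$, of $\mathcal U=\sum_em_im_j\Phi_e(r_e)$ with $\Phi_e'(r)=r\phi_e(r)$. Moreover,
\begin{equation}\label{e:size}
\frac{d}{dt}|\bX|^2=-2\sum_em_im_j\phi_e(r_e)r_e^2 .
\end{equation}
If all $\phi_e\ge0$, the convex hull shrinks, so the diameter does not increase.

The \emph{admissible class} $\mathcal K_{R,S}$ of \citet{LMT} consists of the kernels supported in $[0,R]$ with $\|\phi_{\kk\kk'}\|_\infty+\operatorname{Lip}[\phi_{\kk\kk'}]\le S$.

\subsection{Outline and organization}

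Section \ref{s:theory} states a steering property and derives the main results from it. Section \ref{s:construction} shows how a kernel can imitate the flow of a vector field. Section \ref{s:steer} proves the steering property. Three technical proofs are collected in the Appendix.

\section{Realization theory}\label{s:theory}

Throughout, $N\ge7$.

\subsection{Spaces and maps adapted to the dynamics}

The \emph{shape} of $\bX\ne0$ is $\sigma(\bX)=(r_e/|\bX|)_e$. Distances between shapes are Euclidean. Let $\Omega$ be the set of configurations of distinct points whose affine span has dimension $\min(d,N-1)$, and let $\Sigma=\sigma(\Omega)$.

Squared distances are linear coordinates for the Gram matrix, and positive semidefinite matrices of fixed rank form a manifold. Hence $\Sigma$ is an embedded semialgebraic manifold of dimension at least $N-2$, open in the set of all shapes. The map $\sigma:\Omega\to\Sigma$ is a submersion whose fibers are the similarity classes. The manifold $\Sigma$ is connected if $d\ge2$. If $d=1$, its components are the orderings of the agents up to reversal.

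The fields $v_e$ descend to $\Sigma$, as do the functions $\psi_h$ and the derivatives $v_fu_e$. Let $\pi$ be the law of the shape of a standard Gaussian configuration. It is invariant, and a set of shapes is $\pi$-null exactly when its preimage is Lebesgue null.

Fix $\delta\in(0,\frac12]$. A \emph{profile} is a family $g=(g_\kappa)$ in $C_c^\infty(\R)$ with $|g_\kappa|,|g'_\kappa|\le\delta$. A \emph{$g$-solution} is a nonzero solution of \eqref{e:edge} with
\[
\phi_\kappa(r)=1+g_\kappa(\log r).
\]
By \eqref{e:size}, it satisfies $-\frac32\le\frac{d}{dt}\log|\bX|\le-\frac12$. A configuration is \emph{above} $g$ if all $u_e$ lie to the right of all the supports of $g$, and \emph{below} $g$ if they all lie to the left. In both cases $\dot\bX=-\bX$. So every $g$-solution is eventually below $g$ and has a final shape.

For $p\in\Sigma$, define two objects.
\begin{itemize}
\item $\sS_g(p)$ is the final shape of a $g$-solution that starts above $g$ with shape $p$. It is defined only if this solution stays in $\Omega$, and any assertion about $\sS_g(p)$ includes that it is defined.
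\item $\sT_g(p)$ is the set of all shapes visited by $g$-solutions with initial shape $p$ and arbitrary initial size.
\end{itemize}
Both commute with $\Gamma$ and are unchanged when $g$ is translated. The map $\sS_g$ is continuous on its open domain. The solutions defining it on a compact set have their shapes in a compact subset of $\Sigma$.

\subsection{Realizability: a steering property}

Closed coordinate balls $D_1,\dots,D_J$ in $\Sigma$ are \emph{separated} if the sets $\gamma D_j$, for $\gamma\in\Gamma$ and $j\le J$, are pairwise disjoint.

\begin{proposition}[Steering]\label{p:steer}
There is an open invariant set $\gen\subset\Sigma$ of full measure with the following property. Let $D_1,\dots,D_J\subset\gen$ be separated balls, and let $O_j\subset\Sigma$ be an open set meeting the component of $\Sigma$ that contains $D_j$. Let $\cE\subset\gen$ be an invariant compact set disjoint from the balls, and let $\varepsilon>0$. Then there are a profile $g$ and an invariant compact set $\cE'\subset\cE$ such that $\pi(\cE\setminus\cE')<\varepsilon$ and
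\[
\sS_g(D_j)\subset O_j\ \text{ for all }j,\qquad\sT_g(p)\text{ lies within $\varepsilon$ of $p$ for all }p\in\cE'.
\]
\end{proposition}

This is proved in Section \ref{s:steer}. We also need to stop the contraction at the target. Short edges must first pass through the wells intended for longer ones without being caught there. The next lemma, proved in Section \ref{a:lock}, achieves this.

\begin{lemma}\label{l:lock}
Let $\bP_1,\dots,\bP_n$ be configurations of distinct points, each of diameter $1$. There is a smooth kernel $\phi^0\ge-1$, common to all edge types and equal to $1$ near $0$ and on $[2,\infty)$, such that each $\cB(\bP_a)$ contains a neighborhood of $\bP_a$ and a configuration with all distances greater than $2$.
\end{lemma}

\subsection{Self-assembly with prescribed basins}

\begin{theorem}\label{t:main}
Suppose that $d\ge2$ or $K=1$. Let $\bP_1,\dots,\bP_n$ be configurations of $N\ge7$ distinct points, each of diameter $1$. Let $\cR_1,\dots,\cR_n$ be a partition of $\Sigma$ into invariant Borel sets.
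\begin{itemize}
\item[(a)] There is a reciprocal kernel $\bphi$, smooth, bounded and Lipschitz on $[0,\infty)$, such that for Lebesgue almost every $\bX$ and every $a$,
\begin{equation}\label{e:main}
\sigma(\bX)\in\cR_a\quad\Longrightarrow\quad\lambda\bX\in\cB(\bP_a)\ \text{ for all sufficiently large }\lambda .
\end{equation}
\item[(b)] Given an absolutely continuous law $\mu_0$ and $\varepsilon>0$, there is a smooth reciprocal kernel, equal to $1$ for large $r$, for which \eqref{e:main} holds on a set of $\mu_0$-measure at least $1-\varepsilon$.
\end{itemize}
\end{theorem}

By rescaling, the common diameter can be any positive number.

\begin{proof}
Discard the regions of measure zero and put $\varepsilon_l=2^{-l}\min_a\pi(\cR_a)$. We construct kernels $\bphi^l$ equal to $1$ beyond a radius $\bar r_l$. The first is given by Lemma \ref{l:lock}, with $\bar r_0=2$. All of them will equal $\phi^0$ on $[0,2]$ and be at least $\frac12$ beyond. So the basins are open, and \eqref{e:size} gives $\frac d{dt}|\bX|^2\le6-|\bX|^2$. In particular,
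\begin{equation}\label{e:trap}
|\bX(t)|\le\max\{|\bX(0)|,3\}\qquad(t\ge0).
\end{equation}

Two configurations with the same shape and all distances above $\bar r_l$ lie, up to isometry, on one $\bphi^l$-trajectory. Let $O_a^l\subset\Sigma$ be the set of shapes for which this trajectory lies in $\cB(\bP_a)$. It is open and invariant. We also construct invariant compact sets
\[
\cE_a^l\subset\cR_a\cap\gen\cap O_a^l,
\]
whose union $\cE^l$ is empty for $l=0$ and has measure above $1-\varepsilon_l$ for $l\ge1$. Each $O_a^l$ is then nonempty: by Lemma \ref{l:lock} if $l=0$, and because $\varepsilon_l<\pi(\cR_a)$ otherwise. Since $d\ge2$ or $K=1$, it meets every component of $\Sigma$.

\emph{The next profile.} Choose invariant compact sets $\cF_a\subset(\cR_a\cap\gen)\setminus\cE^l$ with
$\pi(\cE^l\cup\bigcup_a\cF_a)>1-\varepsilon_{l+1}/3$.
By Vitali's covering theorem there are separated balls in $\gen\setminus\cE^l$, each meeting exactly one $\cF_a$, whose $\Gamma$-translates cover $\bigcup_a\cF_a$ up to measure $\varepsilon_{l+1}/3$. Let $D$ be the union of these translates.

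Apply Proposition \ref{p:steer} with $\cE=\cE^l$ and with target $O_a^l$ for the balls that meet $\cF_a$. Take its tolerance below $\varepsilon_{l+1}/3$, and so small that all shapes within that distance of $\cE_a^l$ lie in $O_a^l$. We obtain a profile $g$ and a set $\cE'_l$. Put
\[
\cE_a^{l+1}=(\cE'_l\cap\cE_a^l)\cup(D\cap\cF_a).
\]
Then $\pi(\cE^{l+1})>1-\varepsilon_{l+1}$.

\emph{Its position.} Consider all $g$-solutions with initial shape in $\cE'_l$, together with those that start above $g$ with shape in $D$. Their shapes stay in a compact set $\cQ\subset\Sigma$. Choose $\varrho_l\ge\varrho_{l-1}+3$, with $\varrho_{-1}=0$, so that configurations with shape in $\cQ$ and size at least $\varrho_l$ have all distances above $\bar r_l$. Translate $g$ to the right of $\log\bar r_l$, so far that every configuration of size at most $\varrho_l$ is below it. Set $\bphi^{l+1}=\bphi^l+g\circ\log$.

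Take one of these solutions, with initial size at least $\varrho_l$ and initial shape in $\cE_a^{l+1}$. It solves the $\bphi^{l+1}$-system until its size is $\varrho_l$. At that moment it is below $g$, its shape lies in $O_a^l$, and its distances exceed $\bar r_l$. By \eqref{e:trap}, the $\bphi^{l+1}$-solution continues from there as a $\bphi^l$-solution, and so converges to a copy of $\bP_a$. This proves $\cE_a^{l+1}\subset O_a^{l+1}$ and completes the induction. It also proves
\begin{equation}\label{e:allsizes}
|\bX|\ge\varrho_l,\quad\sigma(\bX)\in\cE'_l\cap\cR_a\quad\Longrightarrow\quad\bX\in\cB(\bP_a)\text{ for the kernel }\bphi^{l+1}.
\end{equation}

\emph{Conclusion.} Part (b) holds with $\bphi^l$ for large $l$. For (a), let $\bphi=\lim_l\bphi^l$. The profiles have disjoint supports that tend to infinity, so $\bphi$ is smooth, bounded and Lipschitz. By \eqref{e:trap}, the solutions for $\bphi$ and $\bphi^{l+1}$ agree when the initial size is at most $\varrho_{l+1}$.

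Since $\pi(\cE'_l)\ge1-2\varepsilon_l$ for $l\ge1$, the Borel--Cantelli lemma shows that almost every shape belongs to $\cE'_l$ for all large $l$. Now apply \eqref{e:allsizes} to $\lambda\bX$, with $l$ defined by $\varrho_l\le\lambda|\bX|<\varrho_{l+1}$.
\end{proof}

\subsection{Transient shapes}

\begin{theorem}\label{t:frames}
Let $F_1,\dots,F_L:\Sigma\to\Sigma$ be Borel maps that commute with $\Gamma$. If $d=1$, assume also that they map each component of $\Sigma$ into itself. Let $\mu_0$ be absolutely continuous and let $\varepsilon>0$. For every sufficiently large $\Delta$ there is a smooth reciprocal kernel with $|\phi_{\kk\kk'}-1|\le\varepsilon$ such that
\[
P_{\mu_0}\Big\{\max_{1\le l\le L}\big\|\sigma(\bX(l\Delta))-F_l(\sigma(\bX(0)))\big\|\le\varepsilon\Big\}\ge1-\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $\delta\le\varepsilon$. By the theorems of Lusin and Vitali there are separated balls $D_{j,0}\subset\gen$, and points $p_{j,l}$ in their respective components, with the following property. Outside an event of probability $\varepsilon/2$, the initial shape is $\gamma p$ with $\gamma\in\Gamma$, $p\in D_{j,0}$ and $\|F_l(p)-p_{j,l}\|<\varepsilon/2$ for all $l$.

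For each $l\ge1$, choose separated balls $D_{j,l}\subset\gen$ within $\varepsilon/2$ of $p_{j,l}$ and in the same component. Proposition \ref{p:steer} gives profiles $g_l$ with $\sS_{g_l}(D_{j,l-1})\subset D_{j,l}$. Put
\[
g=\sum_lg_l\big(\cdot+(l-\tfrac12)\Delta\big).
\]
Outside a further event of probability $\varepsilon/2$, $\log|\bX(0)|$ is bounded by a constant. For large $\Delta$, Lemma \ref{l:concat} below shows that the solution passes through the $L$ profiles in turn. Each passage takes a bounded time, so $\log|\bX(t)|=-t+O(1)$ uniformly in $\Delta$. At time $l\Delta$, exactly $l$ passages are complete and the next has not begun. The shape then lies in $\gamma D_{j,l}$.
\end{proof}

\subsection{Accuracy of pattern prediction}

\citet{LMT} bound the error of a predicted trajectory over a finite horizon. No uniform bound of this kind holds for the emergent pattern.

\begin{corollary}\label{c:predict}
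In the setting of Theorem \ref{t:main}, suppose that no $\bP_a$ is a copy of another. Let $\mu_0$ be absolutely continuous, with compact support consisting of configurations of diameter less than $R$. Fix $S,T,\varepsilon>0$ and $M\ge1$. There are $\ell>0$ and a finite family of kernels in $\mathcal K_{R,S}$ such that:
\begin{itemize}
\item[(i)] for each kernel, the solution converges to a copy of some $\ell\bP_a$ with probability at least $1-\varepsilon$;
\item[(ii)] any rule that predicts the index $a$ for a new initial condition, given $M$ independent trajectories on $[0,T]$ with their velocities and final indices, is correct with probability at most $1/n+\varepsilon$ for some kernel in the family.
\end{itemize}
\end{corollary}

\begin{proof}
Split $\Sigma$ into $J\ge2M/\varepsilon$ invariant cells of equal probability. Each labelling $\omega\in\{1,\dots,n\}^J$ defines a partition. Let $\bphi^\omega$ be given by Theorem \ref{t:main}(b) with tolerance $\varepsilon/(4M+4)$, and consider $\bphi^\omega(\cdot/\ell)$.

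For small $\ell$, the following holds with probability at least $1-\varepsilon/(2M+2)$. The solution converges to the pattern that $\omega$ assigns to its initial cell, and it is a pure contraction on $[0,T]$. Also $\frac d{dt}(\bx_j-\bx_i)=-(\bx_j-\bx_i)+O(\ell)$, so all distances stay below some $R'<R$. Cut the kernels off between $R'$ and $R$, and multiply them by a common small constant. They are then admissible, and the trajectories are only slowed down.

Choose $\omega$ uniformly at random. Outside an event of probability $\varepsilon/2$, the experiment agrees with an ideal one in which all $M+1$ initial conditions behave as just described. In the ideal experiment the data reveal at most $M$ coordinates of $\omega$. So any rule succeeds there with probability at most $1/n+M/J$.
\end{proof}

\section{Construction of the kernels}\label{s:construction}

\subsection{Concatenation of profiles}

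Let $g_1,\dots,g_n$ be profiles. A \emph{chain from $p$} begins with a $g_j$-solution of initial shape $p$, for any $j$ and any initial size. It continues with solutions for $g_{j+1},\dots,g_n$, each started above its profile with the final shape of the previous one. The chain is \emph{complete} if $j=1$ and it starts above $g_1$.

\begin{lemma}\label{l:concat}
Let $\cQ\subset\Sigma$ be compact. For all large $\Delta$, the sum $g=\sum_jg_j(\cdot+j\Delta)$ is a profile with two properties. If the complete chain from $p$ stays in $\cQ$, then $\sS_g(p)=\sS_{g_n}\circ\dots\circ\sS_{g_1}(p)$. If all chains from $p$ stay in $\cQ$, then every $g$-solution with initial shape $p$ runs through the shapes of one of them.
\end{lemma}

\begin{proof}
Choose $c$ so that all supports lie in $[-c,c]$ and $|u_e-\log|\bX||\le c$ for shapes in $\cQ$. At such shapes the $j$-th summand acts only when $|\log|\bX|+j\Delta|\le2c$. For $\Delta>4c$ these ranges of sizes are disjoint, and the size decreases through them in order.

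From a given initial condition, solve the system with the first summand whose range has not been passed, then with the next, and so on. This produces a chain. If it stays in $\cQ$, it solves the full system, and it is the $g$-solution by uniqueness.
\end{proof}

\subsection{Realizable vector fields}

\begin{definition}
Let $Y$ be a smooth vector field on an open set $O\subset\Sigma$, with flow $e^{tY}$. It is \emph{realizable} if the following holds for every $t,\varepsilon>0$ and every compact $\cE\subset O$ on which $e^{tY}$ is defined. There is a profile $g$ such that, for all $p\in\cE$, the shape $\sS_g(p)$ is within $\varepsilon$ of $e^{tY}p$, and $\sT_g(p)$ lies within $\varepsilon$ of the arc $\{e^{sY}p:0\le s\le t\}$.
\end{definition}

\begin{lemma}\label{l:closure}
\begin{itemize}
\item[(i)] $Y$ is realizable if and only if, for every compact $\cE\subset O$ and $\varepsilon>0$, and for all small $\tau>0$, there is a profile $g$ such that for $p\in\cE$,
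\begin{equation}\label{e:step}
\|\sS_g(p)-p-\tau Y(p)\|\le\varepsilon\tau,\qquad\sT_g(p)\text{ lies within $\varepsilon$ of $p$}.
\end{equation}
\item[(ii)] Let $Y_1,\dots,Y_n$ be realizable on their own domains, and put $\Psi_{\bm s}=e^{s_nY_n}\circ\dots\circ e^{s_1Y_1}$ for $0\le s_j\le t_j$. Suppose that $\Psi_{\bm t}$ is defined on a compact set $\cE$ and that all $\Psi_{\bm s}$ are defined on a compact set $\cE'$. For every $\varepsilon>0$ there is a profile $g$ with $\sS_g$ within $\varepsilon$ of $\Psi_{\bm t}$ on $\cE$, and with $\sT_g(p)$ within $\varepsilon$ of $\{\Psi_{\bm s}(p)\}_{\bm s}$ for $p\in\cE'$.
\item[(iii)] For invariant $O$, the invariant fields $Y$ such that $Y$ and $-Y$ are realizable form a Lie algebra $\fg(O)$. It contains every smooth field that is a locally uniform limit of its elements.
\end{itemize}
\end{lemma}

The proof is in Section \ref{a:closure}.

\subsection{Three-body fields from small profiles}

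For a hinge $h=(e,f)$, direct differentiation gives $v_eu_e=-(m_i+m_j)$ and $v_fu_e=-m_k\langle\ba,\bb\rangle/\|\ba\|^2$. Define
\begin{equation}\label{e:AB}
A_h=(v_fu_e)v_e+(v_eu_f)v_f=-\langle\ba,\bb\rangle\Big(\frac{m_kv_e}{\|\ba\|^2}+\frac{m_jv_f}{\|\bb\|^2}\Big),\qquad B_h=v_e\circ v_f-v_f\circ v_e,
\end{equation}
where $\circ$ denotes composition of linear maps. Reversing the hinge preserves $A_h$ and changes the signs of $B_h$ and $\psi_h$. We also have
\begin{equation}\label{e:alpha}
\alpha_h:=A_h\psi_h=\cos\vartheta_h\,\big[m_k(m_i+m_j)e^{-\psi_h}-m_j(m_i+m_k)e^{\psi_h}\big].
\end{equation}

\begin{lemma}\label{l:second}
Let $H=(H_\kappa)$ be any family in $C_c^\infty(\R)$, and put $C_{ef}(w)=\int H_e(w+s)H_f(s)\,ds$. The field
\[
Z_H=-\frac12\sum_{h=(e,f)}\big[C_{ef}''(\psi_h)A_h+C_{ef}'(\psi_h)B_h\big]
\]
is realizable on $\Sigma$.
\end{lemma}

\begin{proof}
Fix $b\in C_c^\infty(-1,1)$ with $\int b=1$. Put $c_e=(m_i+m_j)\|H_e'\|_{L^2}^2$, which depends only on the type of $e$. For small $\theta$,
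\[
g_e=\theta H_e'+\theta^2c_e\,b
\]
is a profile. With $\bX=e^{-t}\bY$, equation \eqref{e:edge} becomes
\[
\dot\bY=\sum_eg_e\big(u_e(\bY)-t\big)\,v_e(\bY).
\]
Choose the initial time so that the initial value $\bY_0$ has size $1$, and let its shape range over a compact subset of $\Sigma$. Near these configurations, the right side is $O(\theta)$ and vanishes outside a fixed interval of times. So the shape moves by $O(\theta)$, whatever the initial size of $\bX$.

For a solution that starts above $g$, expand $\bY=\bY_0+\theta\bY_1+\theta^2\bY_2+O(\theta^3)$. With all $u_e$ and $v_e$ evaluated at $\bY_0$,
\[
\bY_1(t)=-\sum_fH_f(u_f-t)\,v_f,
\]
which vanishes for large $t$. The final value of $\bY_2$ is
\begin{align*}
&\sum_ec_ev_e+\sum_e\int\big[H_e''(u_e-t)\,du_e(\bY_1)\,v_e+H_e'(u_e-t)\,v_e(\bY_1)\big]\,dt\\
&\qquad=\sum_ec_ev_e-\sum_{e,f}\big[C_{ef}''(u_e-u_f)(v_fu_e)\,v_e+C_{ef}'(u_e-u_f)\,v_e\circ v_f\big].
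\end{align*}
The terms with $e=f$ cancel the first sum, since $C_{ee}'(0)=0$ and $C_{ee}''(0)=-\|H_e'\|^2_{L^2}$. The terms with $e\cap f=\emptyset$ vanish. Pairing each hinge with its reverse and using $C_{fe}(w)=C_{ef}(-w)$, we see that the rest equals $Z_H$. Hence \eqref{e:step} holds with $\tau=\theta^2$.
\end{proof}

An autocorrelation is positive definite, so changing $H$ does not simply reverse $Z_H$. We deal with this by concentrating the positivity near $w=0$. Given edge types $\kappa,\kappa'$ and $q\in C^\infty(\R)$, let
\[
W[q]=\sum_{h\text{ of type }(\kappa,\kappa')}\big[q'(\psi_h)A_h+q(\psi_h)B_h\big].
\]

\begin{lemma}\label{l:spike}
Let $\cE\subset\Sigma$ be compact. There are families $H^\eta$, and smooth even functions $G_\eta$ supported in $[-2\eta,2\eta]$, such that uniformly on $\cE$, as $\eta\to0$,
\begin{equation}\label{e:spike}
Z_{H^\eta}=W[q]+o(1)-\frac12\sum_{h\text{ of type }(\kappa',\kappa')}\big[G_\eta''(\psi_h)A_h+G_\eta'(\psi_h)B_h\big].
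\end{equation}
\end{lemma}

\begin{proof}
Choose $Q\in C_c^\infty(\R)$ with $Q'=q$ on an open interval containing all hinge values on $\cE$. Let $b_\eta=\eta^{-1}b(\cdot/\eta)$. Place $-\eta Q$ in the component $\kappa$ of $H^\eta$ and $\eta^{-1}b_\eta$ in the component $\kappa'$, adding the two if $\kappa=\kappa'$. Set the other components to zero.

The autocorrelation of $\eta Q$ contributes $O(\eta^2)$. That of $\eta^{-1}b_\eta$ is $G_\eta$. With $Q_\eta(w)=\int Q(w+s)b_\eta(s)\,ds$, the cross term is $-Q_\eta(w)$ for hinges of type $(\kappa,\kappa')$, and $-Q_\eta(-w)$ for their reverses. Together the cross terms contribute $W[Q_\eta']$, which tends to $W[q]$.
\end{proof}

\section{Analysis of the steering property}\label{s:steer}

\subsection{Generic shapes}

Let $\gen$ be the set of shapes in $\Sigma$ that satisfy the following conditions.
\begin{itemize}
\item[(G1)] $r_{e_1}r_{e_2}r_{e_3}\ne r_{f_1}r_{f_2}r_{f_3}$ whenever the two multisets of edges differ.
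\item[(G2)] $\alpha_h\ne0$ for every hinge, and $A_{h'}\psi_h\ne0$ whenever $h$ and $h'$ share exactly one agent.
\item[(G3)] $\big(\|\ba\|^2+\|\bb\|^2-2c\langle\ba,\bb\rangle\big)r_{f'}^2\ne\|\ba\|^2r_{e'}^2$ for every hinge, all edges $e'\ne f'$, and every $c\ne1$ of the form $\pm m_l/m_{l'}$.
\end{itemize}
Each condition excludes the zeros of a rational function, and none of these functions vanishes identically. For (G1), square both sides and compare orders of vanishing as two agents merge. For $\alpha_h$, use \eqref{e:alpha}. If $l$ is the agent shared in (G2), then $A_{h'}\psi_h=\langle\nabla_l\psi_h,(A_{h'})_l\rangle$. Both vectors are generically nonzero, and one triangle can be rotated about $\bx_l$ independently of the other. Finally, suppose that equality held identically in (G3). Merging the ends of $f'$ shows that $f'=\{i,j\}$. Then $r_{e'}^2$ depends on both $\bx_j$ and $\bx_k$, so $e'=\{j,k\}$ and $c=1$.

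Thus $\gen$ is open, invariant and of full measure. By (G1), the edge lengths are distinct on $\gen$, and the hinge values are distinct and nonzero. The ordering of the lengths is constant on each component of $\gen$. Hence no element of $\Gamma$ other than the identity maps a component to itself.

We shall use the following fact:
\begin{equation}\label{e:span}
\text{at a shape in $\Sigma$ with no right angle, the fields $A_h$ span the tangent space.}
\end{equation}
Indeed, \eqref{e:AB} says that $A_h=m_im_jm_k\langle\ba,\bb\rangle\operatorname{grad}(u_e+u_f)$, with the gradient taken for $|\cdot|$. The three such sums in a triangle span the gradients of its three $u_e$. These gradients project onto the tangent space of $\Sigma$, because $\sigma$ is a submersion and a function of the $u_e$. By \eqref{e:alpha} and (G2), shapes in $\gen$ have no right angle.

\begin{lemma}\label{l:recon}
Let $p,p'\in\gen$. Suppose that for every hinge $h$ there is a hinge $h'$ of the same type with $\psi_{h'}(p')=\psi_h(p)$ and $\alpha_{h'}(p')^2=\alpha_h(p)^2$. Then $p'\in\Gamma p$.
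\end{lemma}

The proof is in Section \ref{a:recon}.

\subsection{Motion among generic shapes}

\begin{proposition}\label{p:lie}
Every smooth invariant vector field with compact support in $\gen$ is realizable on $\gen$.
\end{proposition}

\begin{proof}
Let $O$ be an invariant open set with compact closure in $\gen$, and put $\fg=\fg(O)$. It suffices to show that $\fg$ contains all smooth invariant fields with compact support in $O$. On $O$, the last sum in \eqref{e:spike} vanishes for small $\eta$. Lemmas \ref{l:second} and \ref{l:spike} and the criterion \eqref{e:step} therefore show that every $W[q]$ is realizable. Since $W[-q]=-W[q]$, we have $W[q]\in\fg$.

A \emph{window} $w$ consists of a hinge type and an open interval $I$ that is shorter than the least gap between hinge values on $\overline O$. Let $U_w\subset O$ be the open invariant set where some hinge of that type has its value in $I$. This hinge is unique and locally constant. It defines smooth invariant objects $\psi,\alpha,A,B$ on $U_w$. Put $V=A/\alpha$, so that $V\psi=1$. We add the subscript $w$ when needed.

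For $q\in C_c^\infty(I)$, the product of $q(\psi)$ with a smooth field on $U_w$ extends smoothly by zero to $O$. With this convention, $W[q]=q'(\psi)A+q(\psi)B$. Define
\[
\cA_w=\{\xi\in C^\infty(U_w)\text{ invariant}:\ q(\psi)\,\xi\,V\in\fg\text{ for all }q\in C_c^\infty(I)\}.
\]
This is a linear space, and it contains every smooth locally uniform limit of its elements.

\emph{Step 1: extracting the highest-order term.} Suppose that, for all $q_1,q_2\in C_c^\infty(I)$, the algebra $\fg$ contains
\[
\sum_{l+l'\le n}q_1^{(l)}(\psi)\,q_2^{(l')}(\psi)\,Y_{ll'},
\]
where the $Y_{ll'}$ are fixed smooth fields on $U_w$. Given $q$, take $\chi\in C_c^\infty(I)$ equal to $1$ near its support. Expand $q(s)\chi(t)(s-t)^n$ as a finite sum of products $q_1(s)q_2(t)$, and add the corresponding fields. Derivatives of order less than $n$ vanish on $s=t$. Therefore
\begin{equation}\label{e:top}
q(\psi)\sum_{l+l'=n}(-1)^{l'}Y_{ll'}\in\fg .
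\end{equation}

\emph{Step 2: three brackets.} Let $\xi,\xi'\in\cA_w$ and $Y\in\fg$. Write $q_1,q_2$ for $q_1(\psi),q_2(\psi)$. Up to terms with fewer derivatives on $q_1$ and $q_2$,
\begin{align*}
[W[q_1],W[q_2]]&=(q_1'q_2''-q_1''q_2')\,\alpha^2V+\cdots,\\
[q_1\xi V,\,q_2\xi'V]&=(q_1q_2'-q_1'q_2)\,\xi\xi'V+\cdots,\\
[q_1V,[Y,q_2V]]&=(q_1q_2''-q_1'q_2')\,(Y\psi)V+\cdots.
\end{align*}
By \eqref{e:top}, $\cA_w$ is an algebra that contains $\alpha^2$, and contains $Y\psi$ for every $Y\in\fg$. Polynomials without constant term approximate $1$ locally uniformly on $(0,\infty)$. Since $\alpha^2>0$, it follows that $1\in\cA_w$. Replacing $q(s)$ by $sq(s)$ then gives $\psi\in\cA_w$.

\emph{Step 3: $\cA_w$ separates orbits.} Suppose that it does not separate $p,p'\in U_w$. Call a hinge $h$ \emph{matched} if some window $w_0$ selects $h$ at $p$, has $p'\in U_{w_0}$, and has an algebra that does not separate $p$ from $p'$. At least one hinge is matched.

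Let $h$ be matched by $w_0$, and let $h_1$ share exactly one agent with $h$. Take a window $w_1$ that selects $h_1$ at $p$, and a test function $q$ for $w_1$ with $q(\psi_{h_1}(p))=1$. For $\xi\in\cA_{w_1}$, the field $Y_\xi=q(\psi_{w_1})\,\xi\,V_{w_1}$ belongs to $\fg$. So $Y_\xi\psi_{w_0}$ belongs to $\cA_{w_0}$ and has equal values at $p$ and $p'$. For $\xi=1$ this value is nonzero by (G2), which forces $p'\in U_{w_1}$. Dividing by it gives $\xi(p)=\xi(p')$ for all $\xi\in\cA_{w_1}$. Thus $h_1$ is matched.

Since $N\ge7$, for any two triples of agents there is a triple that meets each of them in exactly one agent. Hence every hinge is matched. Each algebra contains $\psi$ and $\alpha^2$, so Lemma \ref{l:recon} gives $p'\in\Gamma p$.

\emph{Step 4: conclusion.} By the Stone--Weierstrass theorem on $U_w/\Gamma$, the algebra $\cA_w$ contains all smooth invariant functions. By \eqref{e:span}, finitely many fields $V_w$ span the tangent space near any point of $O$. An invariant partition of unity finishes the proof.
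\end{proof}

\subsection{Crossing the nongeneric shapes}

The set $\gen$ has many components, and we must pass between them in both directions. Its complement $\cN=\Sigma\setminus\gen$ is semialgebraic and of lower dimension. By semialgebraic stratification \citep{BCR}, there is a closed set $\cN'\subset\cN$, a finite union of submanifolds of codimension at least two, such that $\cN\setminus\cN'$ is a smooth hypersurface. A point of this hypersurface is \emph{crossable} if, for each of its two sides, some field $Z_H$ is transversal there and points to that side.

\begin{lemma}\label{l:cross}
The crossable points are open and dense in $\cN\setminus\cN'$.
\end{lemma}

\begin{proof}
Openness is clear. Lift an open piece of the hypersurface to a hypersurface $\cH$ in the space $\R^{dN}$ of uncentered configurations. Let $\nu=(\nu_1,\dots,\nu_N)\ne0$ be its conormal. Consider the finitely many equations
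\begin{equation}\label{e:coin}
\psi_h=\psi_{h'}\quad(h\ne h'),\qquad\cos\vartheta_h=0 .
\end{equation}
After shrinking $\cH$, each of them holds everywhere or nowhere on $\cH$.

We claim that, at some point $z\in\cH$, there is a hinge $h$ whose value differs from all the others and for which $\nu(A_h)\ne0$. If no equation in \eqref{e:coin} holds, this follows from \eqref{e:span}.

Otherwise a nontrivial polynomial equation in the positions of at most six agents holds on $\cH$. Let $i$ be a seventh agent. Then $\nu_i=0$ on $\cH$, since otherwise forgetting $\bx_i$ would map $\cH$ onto a set with interior. So locally $\cH$ is a product in which $\bx_i$ ranges over an open set, and $\nu$ can be taken independent of $\bx_i$.

Fix the other agents. Choose $j$ with $\nu_j\ne0$ and any $k\ne i,j$, and let $h=(\{i,j\},\{i,k\})$. As a rational function of $\bx_i$, the function $e^{2\psi_h}$ vanishes at $\bx_j$ and is unbounded at $\bx_k$. No other hinge has both properties. So no equation $\psi_h=\psi_{h'}$ holds identically on $\cH$, and hence none holds anywhere on it. By \eqref{e:AB},
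\[
\nu(A_h)=m_i\langle\ba,\bb\rangle\Big(\frac{m_k\langle\nu_j,\ba\rangle}{\|\ba\|^2}+\frac{m_j\langle\nu_k,\bb\rangle}{\|\bb\|^2}\Big).
\]
The last factor is a rational function of $\bx_i$ that is unbounded near $\bx_j$. So $\nu(A_h)$ does not vanish on any open set of $\bx_i$. This proves the claim.

Let $(\kappa,\kappa')$ be the type of $h$. Choose $q$ with $q=0$ and $q'=\pm1$ at $\psi_h(z)$, and with $q=0$ near all other hinge values at $z$. Then $\nu(W[q])=\pm\nu(A_h)$ at $z$.

Since $G_\eta'(0)=0$, for small $\eta$ the last sum in \eqref{e:spike} at $z$ is a combination of fields $A_{h'}$, where $h'$ has type $(\kappa',\kappa')$ and $\psi_{h'}(z)=0$. The equation $\psi_{h'}=0$ equates $h'$ with its reverse, so it is among \eqref{e:coin} and holds on all of $\cH$. As $d\psi_{h'}\ne0$, the conormal $\nu$ is proportional to $d\psi_{h'}$. The two outer agents of $h'$ have the same type, so \eqref{e:alpha} gives $A_{h'}\psi_{h'}=0$ at $z$. Hence $\nu$ annihilates the last sum, and $\nu(Z_{H^\eta})\to\pm\nu(A_h)$ at $z$.
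\end{proof}

\subsection{Proof of Proposition \ref{p:steer}}

Let $p_j$ be the center of $D_j$. Choose $p_j'\in O_j\cap\gen$ in the same component of $\Sigma$, so that all the $p_j$ and $p'_j$ have distinct orbits. Join $p_j$ to $p'_j$ by a smooth path $c_j$. By general position and Lemma \ref{l:cross}, we may assume that $c_j$ avoids $\cN'$ and crosses $\cN$ transversally, at finitely many crossable points. Since $\dim\Sigma\ge3$, we may also assume that the sets $\Gamma c_j$ are pairwise disjoint. Their union $\Lambda$ is a compact null set.

Enlarge the balls slightly, keeping them separated and inside $\gen\setminus\cE$. Let $\cV_j$ be the open $\eta$-neighborhood of $c_j$ in $\Sigma$, and let
\[
\cE'=\{p\in\cE:\operatorname{dist}(p,\Lambda)\ge2\eta\}.
\]
Take $\eta<\varepsilon$ so small that the sets $\Gamma\cV_j$ are disjoint and $\pi(\cE\setminus\cE')<\varepsilon$. Require also that the closed $\eta$-neighborhood $\cE^+$ of $\cE$ be a compact subset of $\gen$ that misses the enlarged balls.

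We move the points $p_j$ by finitely many flows of two kinds.
\begin{itemize}
\item \emph{Inside a component of $\cV_j\cap\gen$.} Finitely many flows with compact support in this component take the $j$-th point to any other point of it. Their fields extend to invariant fields, which are realizable by Proposition \ref{p:lie}. The other points do not move.
\item \emph{Across a crossing $z$ of $c_j$.} Take $Z_H$ pointing to the side that $c_j$ enters. Bring the point to $e^{-\tau Z_H}z$ by flows of the first kind, and then apply $e^{2\tau Z_H}$. For small $\tau$, the point arrives in the component containing the next arc of $c_j$, and every other point stays in its own component.
\end{itemize}
Choose the times $\tau$ so small that the displacements caused on $\cE^+$ by the flows of the second kind add up to less than $\eta/2$. After the last crossing, bring each point to $p'_j$.

The resulting map sends a neighborhood of $p_j$ into $O_j$. Precede it by an invariant flow, supported in the translates of the enlarged balls, that contracts each $D_j$ into this neighborhood. In the notation of Lemma \ref{l:closure}(ii), we now have $\Psi_{\bm t}(D_j)\subset O_j$.

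Within $\eta/2$ of a point $p\in\cE'$, all the fields vanish except those of the second kind. So every $\Psi_{\bm s}(p)$ is defined and lies within $\eta/2$ of $p$. Lemma \ref{l:closure}(ii), with a small enough tolerance, gives the required profile. \qed

\section{Appendix: proofs}

\subsection{Proof of Lemma \ref{l:lock}}\label{a:lock}

Let $\mathcal L\subset(-\infty,0]$ be the finite set of all $u_e(\bP_a)$. Choose $\eta\in(0,\frac12)$ so that its elements are more than $4\eta$ apart. Take smooth functions $\chi_0,\zeta:\R\to[0,1]$ as follows. The function $\chi_0$ vanishes exactly on $[-\eta/3,\eta/3]$ and equals $1$ outside $(-\eta,\eta)$. The function $\zeta$ equals $1$ on $[-\eta/2,\eta/2]$ and is supported in $(-\eta,\eta)$. For $0\le\theta<\min_im_i$, put $\chi_\theta(s)=\chi_0(s)+\theta s\zeta(s)$ and
\[
\phi_\theta(r)=\begin{cases}\chi_\theta(\log r-\ell)&\text{if }|\log r-\ell|<\eta\text{ for some }\ell\in\mathcal L,\\1&\text{otherwise.}\end{cases}
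\]
Then $\phi_\theta\ge-\theta$, and $\phi_\theta=1$ for $r\ge e^\eta$. We show that $\phi^0=\phi_\theta$ works for all small $\theta>0$. Write $\bP=\bP_a$.

\emph{Local attraction.} Near $\bP$ the energy $\mathcal U$ is real analytic, and each pair potential has a strict local minimum at $r_e(\bP)$. So $\mathcal U\ge\mathcal U(\bP)$ there, with equality only at configurations congruent to $\bP$.

The gradient inequality of \citet{Loj} for analytic functions gives $c>0$ and $\beta\in(0,1)$ with $|\operatorname{grad}\mathcal U|\ge c\,(\mathcal U-\mathcal U(\bP))^\beta$ near $\bP$. Along a nonconstant solution in that neighborhood,
\[
-\frac d{dt}\big(\mathcal U-\mathcal U(\bP)\big)^{1-\beta}\ge c(1-\beta)\,|\dot\bX| .
\]
A solution starting close to $\bP$ therefore has small total length, as in \citet{AK}. It converges to a critical point, where the gradient inequality forces $\mathcal U=\mathcal U(\bP)$. Hence $\cB(\bP)$ contains a neighborhood of $\bP$.

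\emph{A distinguished solution.} For $0\le s\le2\eta$, every edge of $e^s\bP$ has the same kernel value $\chi_\theta(s)$. So $e^{s(t)}\bP$ is a solution when $\dot s=-\chi_\theta(s)$. As $\chi_\theta>0$ on $(0,\infty)$, we get $e^{2\eta}\bP\in\cB(\bP)$.

Let $\bX(t)$, $t\ge0$, be the solution from $e^{2\eta}\bP$ in \emph{reversed} time. It satisfies $|\dot\bX-\bX|\le C$ with $C$ independent of $\theta$. Hence there is a centered $\bX^\infty$ with
\[
|\bX(t)-e^t\bX^\infty|\le C\qquad(t\ge0).
\]
It suffices to show that the points of $\bX^\infty$ are distinct, for then all distances in $\bX(t)\in\cB(\bP)$ tend to infinity.

\emph{The limit is not zero.} For $\theta=0$ the kernel is nonnegative, so the diameter does not decrease in reversed time. The longest edge then always has kernel value $1$. By \eqref{e:size}, $|\bX(t)|^2$ grows at least linearly, so $|\bX(t)|>C$ at some time. The same is true for small $\theta>0$ by continuous dependence. Thus $\bX^\infty\ne0$.

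\emph{Its points are distinct.} Otherwise, let $\mathcal J$ be a maximal set of at least two agents that coincide in $\bX^\infty$. It is a proper subset, so its mass $\mu=\sum_{i\in\mathcal J}m_i$ is at most $1-\min_im_i$. The quantity $I=\sum_{e\subset\mathcal J}m_im_jr_e^2$ is bounded. It is positive, because all agents follow one time-dependent Lipschitz velocity field on $\R^d$ and so never meet. For large $t$, all edges leaving $\mathcal J$ have kernel value $1$, and
\[
\tfrac12\dot I=(1-\mu)I+\mu\sum_{e\subset\mathcal J}m_im_j\phi_\theta(r_e)r_e^2\ge\big(\min_im_i-\theta\big)I .
\]
So $I$ grows exponentially, a contradiction. \qed

\subsection{Proof of Lemma \ref{l:closure}}\label{a:closure}

(i) A realizable field satisfies \eqref{e:step}: take $t=\tau$ and tolerance $\tau^2$ in the definition.

Conversely, fix $\cE$ and $t$, and let $\cQ\subset O$ be a compact neighborhood of the arcs from $\cE$. Take $g$ satisfying \eqref{e:step} on $\cQ$ with $\tau=t/n$, and consider chains for $n$ copies of $g$. The first piece of a chain from $p\in\cE$ ends at some $p_0$ within $\varepsilon$ of $p$. The later pieces end at $p_{l+1}=\sS_g(p_l)$. Put $d_l=\|p_l-e^{l\tau Y}p\|$. While $p_l\in\cQ$,
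\[
d_{l+1}\le(1+C\tau)d_l+\varepsilon\tau+C\tau^2 ,
\]
where $C$ depends only on $Y$ and $\cQ$. By induction, for small $\varepsilon$ and $\tau$ the chain stays in $\cQ$, and $d_l\le C'(\varepsilon+\tau)$ with $C'$ independent of $\varepsilon$ and $n$. Each piece moves the shape by at most $\varepsilon$. For the complete chain, the same estimate holds with $p_0=p$ and $l=n$. Lemma \ref{l:concat} now gives the required profile.

(ii) Consider the points at which the $j$-th flow is applied, in $\Psi_{\bm t}$ on $\cE$ or in some $\Psi_{\bm s}$ on $\cE'$. They form a compact subset of the domain of $e^{t_jY_j}$. Realize this flow by a profile $g_j$ on a compact neighborhood of that set.

As the tolerances tend to zero, uniform continuity shows two things. The complete chains from $\cE$ follow the successive arcs of $\Psi_{\bm t}$ and end near its values. All chains from $p\in\cE'$ stay near $\{\Psi_{\bm s}(p)\}_{\bm s}$. Apply Lemma \ref{l:concat}.

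(iii) The criterion in (i) is preserved by locally uniform limits and by positive multiples. For $Y,Y'\in\fg(O)$ we have, locally uniformly,
\begin{align*}
e^{\tau Y'}e^{\tau Y}p&=p+\tau(Y+Y')(p)+O(\tau^2),\\
e^{-\sqrt\tau Y'}e^{-\sqrt\tau Y}e^{\sqrt\tau Y'}e^{\sqrt\tau Y}p&=p+\tau[Y,Y'](p)+O(\tau^{3/2}).
\end{align*}
All intermediate maps are within $O(\sqrt\tau)$ of the identity. Part (ii), with tolerance $\tau^2$, gives \eqref{e:step} for $Y+Y'$ and $[Y,Y']$. The same argument applies to their negatives. \qed

\subsection{Proof of Lemma \ref{l:recon}}\label{a:recon}

Hinge values are distinct at each of the two shapes, so $h\mapsto h'$ is a bijection. Write $u_e$ and $u'_e$ for the log-lengths in configurations of shapes $p$ and $p'$.

\emph{Triangles.} If the two edges of a hinge have different types, these determine the types of its three agents. If they have the same type, the only ambiguity is an exchange of the central type with the common type of the outer agents. So \eqref{e:alpha} gives $\cos\vartheta_{h'}(p')=c\cos\vartheta_h(p)$ with $c$ of the form $\pm m_l/m_{l'}$.

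In $p'$, the squared ratio of the third side of $h'$ to its first side is thus
\[
\big(\|\ba\|^2+\|\bb\|^2-2c\langle\ba,\bb\rangle\big)/\|\ba\|^2,
\]
with $\ba,\bb$ taken from $h$ at $p$. This ratio belongs to a hinge of $p'$, and hence to a hinge of $p$. By (G3), $c=1$.

Therefore each triangle $T$ of $p'$ is similar to a triangle $T^\flat$ of $p$. That is, there are a bijection $\beta_T$ between their edges and a number $s_T$ with
\[
u'_e=s_T+u_{\beta_Te}\qquad(e\in T).
\]
Because hinge values are distinct, $\beta_T$ preserves edge types, and different triangles have different images.

\emph{Scales.} Let $e_1,e_2,e_3$ be distinct edges at one agent. Let $T_1,T_2,T_3$ be the triangles containing $\{e_1,e_2\}$, $\{e_2,e_3\}$, $\{e_3,e_1\}$, with maps $\beta_l$ and scales $s_l$. Then
\[
(u_{\beta_1e_1}-u_{\beta_1e_2})+(u_{\beta_2e_2}-u_{\beta_2e_3})+(u_{\beta_3e_3}-u_{\beta_3e_1})=0 .
\]
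By (G1), the three edges with a plus sign are a permutation of the three with a minus sign. The two edges in one bracket differ, so this permutation is one of the two $3$-cycles. One of them gives $\beta_1e_2=\beta_2e_2$, and hence $s_1=s_2$. The other gives
\[
x:=\beta_1e_2=\beta_3e_3,\qquad y:=\beta_1e_1=\beta_2e_3,\qquad z:=\beta_2e_2=\beta_3e_1 .
\]
We exclude this case. The edges $x,y,z$ lie pairwise in three different triangles, so they share an agent. Let $z^*$ and $x^*$ be the third edges of $T_1^\flat$ and $T_2^\flat$. The four edges $x,z,x^*,z^*$ are distinct.

We have $s_1+u_x=u'_{e_2}=s_2+u_z$. The third edges of $T_1$ and $T_2$ therefore form a hinge of $p'$ with value
\[
(s_1+u_{z^*})-(s_2+u_{x^*})=u_z+u_{z^*}-u_x-u_{x^*}.
\]
By (G1), this is not the value of any hinge of $p$, a contradiction. So triangles with a common edge have the same scale. All the $s_T$ are thus equal, and we may take them to be zero.

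\emph{Labels.} The lengths in $p$ are distinct, so the maps $\beta_T$ fit together into one bijection of edges. It preserves lengths, types and adjacency. Four or more pairwise adjacent edges always share an agent. Hence the $N-1$ edges at an agent are sent to the edges at an agent, and the bijection comes from a permutation of the agents. The edge types of a triangle determine the types of its agents, so this permutation lies in $\Gamma$. \qed

\end{document}
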